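# Does the Best-Fitting Affine Copy of an Oval Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ellipses are the affine copies of a circle, and the best-fitting ellipse often fails to exist. We replace the circle by any real-analytic oval of positive curvature and show that existence is decided by its osculating conics. If one of them is a hyperbola, then for independent observations from any density with finite second moments, almost surely the best-fitting affine copy exists for all large sample sizes. If none is, then for some density it almost surely fails to exist for all large sample sizes. The criterion extends to higher dimensions under a generic condition on projections, which cannot be dropped.

## 1. Introduction

Suppose that a known convex contour $K$, the *template*, is observed after an unknown affine distortion. Given points $P_1,\dots,P_n\in\mathbb R^d$, geometric fitting asks for the minimum of

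$$\mathcal F(S)=\sum_{i=1}^n[\operatorname{dist}(P_i,S)]^2 \tag{1.1}$$

over the collection $\mathbb M_K$ of *copies* of $K$, that is, its images under invertible affine maps. When $K$ is a circle, this is ellipse fitting.

A minimizing sequence of ellipses may degenerate into a parabola. This was observed by Bookstein [1] and analyzed by Nievergelt [2]. Chernov, Huang, and Ma [3] call a model *sufficient* if the best fit exists for almost all data, and *deficient* otherwise. They show that ellipses are deficient for $n=5$, and in their experiments the failures remain frequent up to $n=50$.

We ask whether the fault lies with the affine group or with the circle. Would a different oval do better? The answer has two parts. No oval is sufficient, because a single outlier can ruin the fit. But for some ovals this accident is essentially the only obstacle, and it disappears in large samples.

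**Definition 1.1.** A model is *eventually sufficient* if, for independent points $P_1,P_2,\dots$ drawn from any density with finite second moments, almost surely the best fit to $P_1,\dots,P_n$ exists for all large $n$. It is *persistently deficient* if, for some bounded density with compact support, almost surely the best fit fails to exist for all large $n$.

Throughout, $d\ge2$, and a template is a compact real-analytic hypersurface $K\subset\mathbb R^d$ that bounds a convex body $D$ and has positive principal curvatures. For $d=2$ we call it an *oval*. A *plane section* of $K$ is the oval cut out by a two-dimensional plane that meets the interior of $D$.

We call $K$ *mixed* if some osculating conic of some plane section is a hyperbola. We call it *projection-free* if no affine projection onto an affine subspace of dimension $j$, with $2\le j\le d-1$, maps $D$ into itself. The latter condition is vacuous for ovals and generic in higher dimensions (Section 6).

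**Theorem 1.2** (dichotomy). *Let $K$ be a template.*

*(a) If $K$ is mixed and projection-free, then $\mathbb M_K$ is eventually sufficient.*

*(b) If $K$ is not mixed, then $\mathbb M_K$ is persistently deficient.*

*In particular, the copies of an oval are eventually sufficient if and only if one of its osculating conics is a hyperbola.*

For example, the oval with support function $1+\beta\cos3t$, where $0\le\beta<1/8$, is persistently deficient for $\beta\le1/32$ and eventually sufficient for $\beta>1/32$. Table 1 collects our results. The templates in its last row are the only ones that we do not classify.

**Table 1**

| Template | Sufficient | Eventually sufficient |
|---|---|---|
| Oval, not mixed (e.g., a circle) | No | No |
| Oval, mixed | No | Yes |
| $d\ge3$, not mixed | No | No |
| $d\ge3$, mixed, projection-free | No | Yes |
| $d\ge3$, mixed, not projection-free | No | Not always |

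Related studies concern uniqueness of the best fit [4], affine matching with known point correspondences [5], and the number of critical points in fitting algebraic varieties [6]. Nonexistence with positive probability also occurs in tensor approximation [7]. On the geometric side, ovals whose osculating conics are all ellipses are classical [8], and Böhmer [9] proved that any five points of such an oval lie on an ellipse. See [10] for recent work on hyperbolas through five points of Lamé ovals. We know of no earlier link between this class of ovals and the existence of a best fit.

We use the notions of convergence and megaspace from [3]. Three other borrowed ideas are the rescaling of a convex body at a boundary point [11], the gradient structure of nearest-point maps [12], and the use of the Bautin ideal to control analytic families [13].

## 2. Templates and Their Limits

### Motivating Example

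Near any point of an oval there are affine coordinates in which the oval is

$$z=x^2+\alpha x^4+O(x^5). \tag{2.1}$$

The osculating conic is an ellipse if $\alpha>0$ and a hyperbola if $\alpha<0$. We call the point *elliptic* or *hyperbolic*, respectively. For a general graph $z=\zeta(x)$, the sign of $\alpha$ is that of

$$3\zeta''\zeta''''-5(\zeta''')^2, \tag{2.2}$$

which is the sign of the affine curvature [8].

Substituting $(\varepsilon x,\varepsilon^2z)$ for $(x,z)$ in (2.1) gives copies of the form

$$z=x^2+\alpha\varepsilon^2x^4+O(\varepsilon^3). \tag{2.3}$$

They converge to a parabola, and the sign of $\alpha$ determines the side from which they approach it. Ellipses approach from one side only, so a minimizing sequence can be trapped at the parabola. Copies of a mixed oval approach from both sides, by the next lemma.

**Lemma 2.1.** *Every oval has an elliptic point.*

*Proof.* Write the lower half of the oval as a graph $z=\zeta(x)$. The function $k=(\zeta'')^{-2/3}$ is positive and tends to zero at both ends of its interval, so $k''<0$ somewhere. But $k''$ equals (2.2) multiplied by $-\frac29(\zeta'')^{-8/3}$. □

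### Limit Objects

For nonempty closed sets we write $S_\nu\to S$ if $\operatorname{dist}(\cdot,S_\nu)\to\operatorname{dist}(\cdot,S)$ locally uniformly. This is equivalent to the W-convergence of [3].

Let $\Pi=\{(w,z)\in\mathbb R^{d-1}\times\mathbb R:z=|w|^2\}$. Let $\mathbb M^*$ consist of all sets $B^{-1}(H)$, where $H$ is $K$ or $\Pi$ and $B:\mathbb R^d\to\mathbb R^d$ is an affine map, possibly singular. We require the image $\Lambda$ of $B$ to meet both $H$ and the open convex region bounded by $H$.

Then $\Lambda$ is transversal to $H$, so each object of $\mathbb M^*$ is a closed analytic hypersurface bounding a convex set. The collection $\mathbb M^*$ is affinely invariant. Besides the copies of $K$, it consists of three types of objects:

- **Type I:** all hyperplanes and all pairs of parallel hyperplanes ($\dim\Lambda=1$).
- **Type II:** cylinders over compact sections $\Lambda\cap H$, with $2\le\dim\Lambda\le d-1$.
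- **Type III:** all copies of the sets $\Pi_r=\{(x,y,z)\in\mathbb R^r\times\mathbb R^{d-1-r}\times\mathbb R:z=|x|^2\}$, with $1\le r\le d-1$.

Type III arises when $H=\Pi$, $\dim\Lambda\ge2$, and $\Lambda$ contains a line parallel to the $z$-axis. All objects other than pairs of hyperplanes are connected.

We say that $S_\nu$ converges to $S$ *analytically* if

$$S_\nu=\{G(\theta_\nu,\cdot)=0\},\qquad S=\{G(\theta_\infty,\cdot)=0\},$$

where $\theta_\nu\to\theta_\infty$ in a finite-dimensional analytic manifold, $G$ is continuous, and $G$ is analytic with $\nabla_XG\ne0$ near $\{\theta_\infty\}\times S$. By the implicit function theorem, this implies $S_\nu\to S$.

**Lemma 2.2** (limits of copies). *Every object of $\mathbb M^*$ is a limit of copies of $K$. Every sequence $S_\nu\in\mathbb M^*$ meeting a fixed bounded set has a subsequence that either converges to a subset of a hyperplane or converges analytically to some $S\in\mathbb M^*$. If this $S$ lies in no quadric, we may take $S_\nu=B_\nu^{-1}(K)$ and $S=B^{-1}(K)$ with $B_\nu\to B$.*

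*Proof.* Let $g$ be the signed distance to $K$, negative inside. It is analytic near $K$. The isometries $R$ that send the origin to a point of $K$, and the positive $z$-direction to the inner normal there, form a compact analytic manifold. Put

$$g_{R,\varepsilon}(w,z)=\varepsilon^{-2}g\big(R(\varepsilon w,\varepsilon^2z)\big).$$

This extends analytically to $\varepsilon=0$, where it equals $q_R(w)-z$ with $q_R$ a positive definite quadratic form. Thus every object of $\mathbb M^*$ has the form $\{g_{R,\varepsilon}\circ B=0\}$. A small perturbation makes $\varepsilon\neq0$ and $B$ invertible, which proves the first claim.

Now let $S_\nu=B_\nu^{-1}(H)$. Passing to a subsequence, we assume that $H$ is fixed and that some points $X_\nu\in S_\nu$ converge to $X_\infty$. By the Arzelà–Ascoli theorem we may also assume that the $S_\nu$ and the convex sets they bound converge. If the limiting convex set has empty interior, it lies in a hyperplane and we are done. Otherwise the convex sets eventually contain a common ball, with center $X_*$.

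Suppose that $H=K$. Since the curvatures are positive, there is $c_0>0$ such that $R^{-1}(D)\subset\{z\ge c_0|w|^2\}$ for all $R$. Choose $R_\nu$ with $R_\nu(0)=B_\nu(X_\nu)$ and write

$$R_\nu^{-1}B_\nu=(\varepsilon_\nu w_\nu,\ \varepsilon_\nu^2z_\nu),\qquad z_\nu(X_*)=1,\quad \varepsilon_\nu>0.$$

On the ball we have $z_\nu\ge0$, hence $z_\nu\le2$, hence $|w_\nu|^2\le2/c_0$. Also $\varepsilon_\nu^2\le\operatorname{diam}D$. So the parameters $\theta_\nu=(R_\nu,\varepsilon_\nu,w_\nu,z_\nu)$ converge along a subsequence.

The limiting affine map $(w_\infty,z_\infty)$ vanishes at $X_\infty$ and has $z_\infty(X_*)=1$. Its image therefore crosses the hypersurface $\{g_{R_\infty,\varepsilon_\infty}=0\}$ transversally at the origin and meets the open convex region that it bounds. Thus the convergence is analytic, with $G=g_{R,\varepsilon}(w(X),z(X))$, and the limit lies in $\mathbb M^*$.

If $H=\Pi$, the same argument works with affine automorphisms $R_\nu$ of $\Pi$ and $G=|w(X)|^2-z(X)$. Finally, the limit lies in a quadric unless $H=K$ and $\varepsilon_\infty>0$. In that case $B_\nu$ converges to a map $B$ with $S=B^{-1}(K)$. □

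For a compactly supported probability measure $\mu$, put $\mathcal F_\mu(S)=\int\operatorname{dist}(P,S)^2\,d\mu(P)$. A subset of a hyperplane fits no better than the hyperplane itself. Hence Lemma 2.2 gives

$$\inf_{\mathbb M_K}\mathcal F_\mu=\min_{\mathbb M^*}\mathcal F_\mu. \tag{2.4}$$

## 3. Megaspace and Deficiency

We regard the data as a megapoint $\mathcal P=(P_1,\dots,P_n)\in\mathbb R^{dn}$. Let $\mathfrak M$ be the set of all $\mathcal Q=(Q_1,\dots,Q_n)$ whose points lie on a common object of $\mathbb M^*$. By (2.4),

$$c(\mathcal P):=\inf_{\mathbb M_K}\mathcal F=\min_{\mathcal Q\in\mathfrak M}|\mathcal P-\mathcal Q|^2.$$

The best fit exists exactly when the points of some nearest $\mathcal Q$ lie on a copy of $K$.

**Theorem 3.1** (no template is sufficient). *For every template and every $n\ge d+2$, the best fit fails to exist on a nonempty open set of data.*

*Proof.* Choose $\mathcal Q^0$ so that $Q_1,\dots,Q_d,Q_n$ are the vertices of a simplex and the remaining points lie in the relative interior of the face opposite $Q_n$. For $\mathcal Q$ near $\mathcal Q^0$ and $d<i<n$, let $\gamma_i(\mathcal Q)$ be the barycentric coordinate of $Q_i$ that belongs to the vertex $Q_n$. The other barycentric coordinates are positive.

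If $\gamma_i>0$, then $Q_i$ is interior to the simplex, so $\mathcal Q\notin\mathfrak M$. The gradients of the $\gamma_i$ are independent, and their common zeros form a manifold $Y$. Configurations in $Y$ lie on two parallel hyperplanes, so $Y\subset\mathfrak M$. By strict convexity they lie on no copy of $K$.

Take $\mathcal Q\in Y$ close to $\mathcal Q^0$, and put $\mathcal P=\mathcal Q+\sum\lambda_i\nabla\gamma_i(\mathcal Q)$ with small $\lambda_i>0$. For $\mathcal Q'\in\mathfrak M$ in a fixed small ball about $\mathcal Q^0$, Taylor's formula and $\gamma_i(\mathcal Q')\le0$ give

$$(\mathcal P-\mathcal Q)\cdot(\mathcal Q'-\mathcal Q)\le C|\lambda|\,|\mathcal Q'-\mathcal Q|^2.$$

Therefore

$$|\mathcal P-\mathcal Q'|^2-|\mathcal P-\mathcal Q|^2\ge(1-2C|\lambda|)\,|\mathcal Q'-\mathcal Q|^2.$$

Megapoints outside the ball are also farther from $\mathcal P$ than $\mathcal Q$ is. So $\mathcal Q$ is the only nearest megapoint. By the tubular neighborhood theorem, these $\mathcal P$ fill an open set. □

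These data consist of $n-1$ points near a hyperplane and one outlier. This suggests comparing $c$ with

$$h(\mathcal P)=\min_j\ \min_{\text{hyperplanes }L}\ \sum_{i\ne j}[\operatorname{dist}(P_i,L)]^2.$$

We always have $c\le h$, because the parallel hyperplane through the omitted point can be added to $L$.

## 4. Existence of the Best Fit

**Theorem 4.1** (one outlier is the only obstacle). *Let $K$ be mixed and projection-free. Let $n\ge5$ if $d=2$, and $n>2d(d+1)$ otherwise. Then, for almost every $\mathcal P$, the best-fitting copy of $K$ exists if and only if $c(\mathcal P)<h(\mathcal P)$.*

Since $h$ is computed from eigenvalues of scatter matrices, this gives a practical test. For almost all data, finding any copy with $\mathcal F<h$ shows that a best one exists.

### Two-Sided Vectors

A vector $\xi\in\mathbb R^{dn}$ is *two-sided* at $\mathcal Q\in\mathfrak M$ if $\mathfrak M$ contains curves $\mathcal Q+t\xi+o(t)$ and $\mathcal Q-t\xi+o(t)$ as $t\downarrow0$.

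**Lemma 4.2.** *Let $U\subset\mathbb R^{dn}$ be open. Let $\mathcal Q:U\to\mathfrak M$ be a $C^2$ map of constant rank such that $\mathcal Q(\mathcal P)$ is a nearest megapoint to $\mathcal P$. Then $\mathcal Q(\mathcal P)$ is the only nearest megapoint, and every two-sided vector there lies in the image of the differential $d\mathcal Q(\mathcal P)$.*

*Proof.* The function $c$ is $C^2$ on $U$. If $\mathcal Q'$ is nearest to $\mathcal P$, then $|\cdot-\mathcal Q'|^2-c$ has a minimum at $\mathcal P$, so $\nabla c(\mathcal P)=2(\mathcal P-\mathcal Q')$. This proves uniqueness. It also shows that $d\mathcal Q=I-\frac12\nabla^2c$ is symmetric.

Let $\xi$ be two-sided at $\mathcal Q(\mathcal P)$. For every $\mathcal P'$ in the fiber of $\mathcal Q$ through $\mathcal P$, minimality gives $(\mathcal P'-\mathcal Q(\mathcal P))\cdot\xi=0$. The fiber is a manifold with tangent space $\ker d\mathcal Q$. Thus $\xi\in(\ker d\mathcal Q)^\perp=\operatorname{im}d\mathcal Q$. □

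We need two known results.

First, $K$ is compact and analytic, so it is globally subanalytic, and so are all sets defined from it by first-order formulas [14]. Such a set has nonempty interior if it has positive measure. A family of nonempty sets of this kind admits a subanalytic selection, and subanalytic maps are $C^2$ on a dense open set. A union of an $N$-parameter family of sets of dimension at most $k$ has dimension at most $N+k$.

Second, we use the Maschke–Pick–Berwald theorem [15]. Consider a connected smooth hypersurface with positive principal curvatures in $\mathbb R^{r+1}$, $r\ge2$. At each point, write it in affine coordinates as

$$z=|x|^2+p(x)+O(|x|^4), \tag{4.1}$$

where $p$ is a cubic form. If $p$ is divisible by $|x|^2$ at every point, then the hypersurface is part of a quadric.

*Proof of Theorem 4.1.* Suppose that, on a set of positive measure, $c<h$ and there is no best fit. By the subanalytic facts above, there is a connected open set $U$ of such data on which we can select a minimizer $S(\mathcal P)\in\mathbb M^*$ of a fixed type I, II, or III, with $H$ and $\dim\Lambda$ fixed. We can also select points $Q_i(\mathcal P)\in S(\mathcal P)$ nearest to $P_i$. After shrinking $U$, these points and the parameters of $S$ used below are $C^2$ functions of $\mathcal P$, and $\mathcal Q$ has constant rank.

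Sliding one point $Q_i$ along $S$ gives a two-sided vector. By Lemma 4.2, all such sliding vectors lie in $\operatorname{im}d\mathcal Q$. Consequently

$$\operatorname{rank}d\mathcal Q\ge n(d-1). \tag{4.2}$$

For the same reason, $Q_i=Q_j$ cannot hold on an open set when $i\neq j$. So we may assume that the $Q_i$ are distinct.

In each case below we construct a two-sided vector $\xi=(\xi_1,\dots,\xi_n)$. A dot denotes differentiation in a direction $\dot{\mathcal P}$ with $d\mathcal Q(\dot{\mathcal P})=\xi$.

**Type I.** If $S$ is one hyperplane, then $c\ge h$, a contradiction. So let $S=\{\ell=0\}\cup\{\ell=1\}$ with $\ell$ affine. Put $I_k=\{i:\ell(Q_i)=k\}$, and assume $|I_0|\ge|I_1|$. Then $|I_0|\ge d$.

After shrinking $U$, the affine span of the $Q_i$, $i\in I_0$, has constant dimension $s$ and is spanned by $s+1$ points with fixed indices. We claim that $s=d-1$. Otherwise another of these points, $Q_j$, is a smoothly varying affine combination of the spanning points. For any vector in $\operatorname{im}d\mathcal Q$ that vanishes at the spanning indices, the $j$th component is then parallel to the span. This excludes some sliding vectors, and the claim follows.

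Choose distinct points $p_0,p_1\in K$ with nonparallel tangent hyperplanes, and a vector $v$ that is tangent at $p_0$ but not at $p_1$. For any affine function $\lambda$, put

$$B_t(X)=p_0+\ell(X)(p_1-p_0)+t\lambda(X)v.$$

The objects $B_t^{-1}(K)$ belong to $\mathbb M^*$ for small $|t|$, and they equal $S$ at $t=0$. Moving the $Q_i$ with them gives a two-sided vector satisfying

$$d\ell(\xi_i)=0\quad(i\in I_0),\qquad d\ell(\xi_i)=\kappa\lambda(Q_i)\quad(i\in I_1),$$

with a constant $\kappa\ne0$.

On the other hand, $\ell(Q_i)$ is constant on $U$, so $\dot\ell(Q_i)=-d\ell(\xi_i)$. By the claim, the affine function $\dot\ell$ vanishes on $\{\ell=0\}$. It is therefore constant on $\{\ell=1\}$. So every affine $\lambda$ takes a single value on the distinct points $Q_i$, $i\in I_1$. Hence $|I_1|\le1$ and $c\ge h$, a contradiction.

**Type II.** Let $S=B^{-1}(H)$. Let $g$ be the signed distance if $H=K$, and $g=|w|^2-z$ if $H=\Pi$. Write $B'$ for the linear part of $B$ and $\Lambda'$ for the image of $B'$. Select a unit vector $e(\mathcal P)\in\ker B'$.

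Let $N$ be the space of vectors that are tangent to $H$ at every point of $\Lambda\cap H$. We claim that some vector $v$ lies outside $N+\Lambda'$.

Suppose that $H=K$ and $N+\Lambda'=\mathbb R^d$. Project onto $\Lambda$ along a complement of $\Lambda'$ contained in $N$. This projection preserves the supporting half-spaces of $D$ at all points of $\Lambda\cap K$. Their intersection with $\Lambda$ is $D\cap\Lambda$, so $D$ is mapped into itself. This contradicts our hypothesis.

If $H=\Pi$, let $v$ be the unit vector of the $z$-axis. For any $b\in\Lambda'$ we have $\nabla g\cdot b\le0$ somewhere on the compact section, for instance at the start of a chord in the direction $b$. There $\nabla g\cdot(v+b)\le-1$, so $v+b\notin N$. The claim is proved.

Now use the deformation $B_t(X)=B(X)+t(e\cdot X)v$. It gives a two-sided vector with

$$\nabla g(BQ_i)\cdot\big(B'\xi_i+(e\cdot Q_i)v\big)=0.$$

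Subtracting the derivative of the identity $g(BQ_i)=0$, we find that

$$\Phi(X)=\nabla g(BX)\cdot\big((e\cdot X)v-\dot BX\big) \tag{4.3}$$

vanishes at every $Q_i$.

Since $B'e=0$ on $U$, we have $\dot B'e=-B'\dot e$. The derivative of $\Phi$ along the rulings of $S$ in the direction $e$ is therefore $\nabla g(BX)\cdot(v+B'\dot e)$. By the choice of $v$, this is not identically zero on $S$. Hence $\Phi\not\equiv0$ on $S$.

**Type III.** Let $S=A^{-1}(\Pi_r)$ with $A$ invertible, and write $(x,y,z)=AX$. We first find a polynomial $p$ for which the displacement $z\mapsto z+t\,p(x)$ of the points $Q_i$ is two-sided.

If $r=1$, take $p=x^4$. A plane section of $K$ with a hyperbolic point also has an elliptic point, by Lemma 2.1. Cylinders over its copies belong to $\mathbb M^*$, and (2.3) supplies both signs of $t$.

If $r\ge2$, cut $K$ by an $(r+1)$-dimensional affine subspace containing that plane section. The resulting hypersurface is not a quadric. So at some point it has the form (4.1) with $p$ not divisible by $|x|^2$. Rescaling gives objects of $\mathbb M^*$ of the local form $z=|x|^2+\varepsilon p(x)+O(\varepsilon^2)$, with $\varepsilon$ of either sign.

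Put $g_r=|x|^2-z$. Differentiating $g_r(AQ_i)=0$ shows that

$$\Phi(X)=\nabla g_r(AX)\cdot\dot AX-p(x) \tag{4.4}$$

vanishes at every $Q_i$. On $\{y=0,\ z=|x|^2\}$, the first term is a polynomial in $x$ of degree at most three, and its cubic part is divisible by $|x|^2$. Hence $\Phi\not\equiv0$ on $S$.

**Counting dimensions.** If $d=2$, type II does not occur. In type III, $\Phi$ restricts to a polynomial of degree four on a parabola. It cannot vanish at $n\ge5$ distinct points.

For $d\ge3$, the pair $(S,\Phi)$ in (4.3) or (4.4) is determined by two affine maps, that is, by $2d(d+1)$ parameters. Since $S$ is connected and $\Phi$ is analytic and nonzero on it, the zeros of $\Phi$ on $S$ have dimension at most $d-2$. Together with (4.2), this gives

$$n(d-1)\le\dim\mathcal Q(U)\le2d(d+1)+n(d-2),$$

which contradicts $n>2d(d+1)$. We have proved that $c<h$ implies existence almost everywhere.

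**The converse.** Suppose that $c=h$ and a best copy exists on a set of positive measure. Since $n>d+1$, we may assume $h>0$ there. Select $U$ and distinct points $Q_i$ as before, now on a best copy $S$.

Let $L$ and $j$ realize $h$. Keeping $P_j$ and projecting the other points onto $L$ gives a nearest megapoint. By Lemma 4.2 it equals $\mathcal Q$. The residuals $P_i-Q_i$, $i\ne j$, sum to zero and do not all vanish, so at least two are nonzero. They are normal to both $L$ and $S$. Thus $L$ is tangent to $S$ at two distinct points, contrary to strict convexity. □

*Proof of Theorem 1.2(a).* Let $\lambda$ be the least eigenvalue of the covariance matrix of the distribution. The number $h$ is the smallest eigenvalue among the $n$ scatter matrices with one point deleted. Finite second moments imply $\max_{i\le n}|P_i|^2=o(n)$ almost surely. So the law of large numbers gives $h/n\to\lambda$.

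Let $Y$ be the centered coordinate along a unit eigenvector for $\lambda$. Fitting the two hyperplanes $Y=\pm\mathsf E|Y|$ gives, almost surely,

$$\limsup c/n\le\mathsf E\big(|Y|-\mathsf E|Y|\big)^2=\lambda-(\mathsf E|Y|)^2<\lambda.$$

Hence $c<h$ for all large $n$. The sample almost surely avoids the countably many null sets excluded in Theorem 4.1. □

## 5. Persistent Deficiency

We first give a general criterion and then apply it to the parabolic cylinder $\Pi_1$.

### Limit Deformations

Fix an object $\Gamma$ of type II or III. Choose Euclidean coordinates $(w,z)$, concentric closed balls $W\subsetneq W_1\subsetneq W_2$ in $\mathbb R^{d-1}$, and a compact interval $J$, so that $\Gamma\cap(W_2\times J)$ is the graph of an analytic function $\varphi_0:W_2\to\operatorname{int}J$. By analytic continuation, $\Gamma$ is the only object of $\mathbb M^*$ that contains the part of this graph over $W$.

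**Lemma 5.1.** *Let $S_\nu\in\mathbb M^*$ converge to $\Gamma$. For large $\nu$, the set $S_\nu\cap(W_2\times J)$ is the graph of a function $\varphi_\nu$, and $\varphi_\nu\to\varphi_0$ in $C^\infty(W_2)$. If all $S_\nu\ne\Gamma$, then along a subsequence there are $t_\nu>0$ such that $(\varphi_\nu-\varphi_0)/t_\nu$ converges in $C^\infty(W_2)$ to a nonzero analytic function.*

The proof is in the appendix. We call the nonzero analytic functions that arise as such limits *limit deformations*.

An affine vector field $a=(a_w,a_z)$ moves the graph with vertical velocity $\tau_a=a_z-\nabla\varphi_0\cdot a_w$, where $a$ is evaluated at $(w,\varphi_0(w))$. Let $T$ be the space of all the functions $\tau_a$. Angle brackets denote the average over $W$.

**Proposition 5.2** (one-sided objects). *Suppose that, for some smooth $\psi$, the functional $\mathcal L(u)=\langle\psi u\rangle$ vanishes on $T$ and is positive on every limit deformation outside $T$. Then $\mathbb M_K$ is persistently deficient.*

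*Proof.* We construct a distribution for which $\Gamma$ is the unique minimizer, and then show that nearby distributions have no best copy.

**Removing the affine motion.** Fix a space $\mathfrak a$ of affine vector fields that $a\mapsto\tau_a$ maps isomorphically onto $T$. Let $S_\nu\to\Gamma$ in $\mathbb M^*$. For small $a\in\mathfrak a$, take the graph function of $(\mathrm{id}+a)^{-1}S_\nu$, subtract $\varphi_0$, and project orthogonally onto $T$ in $L^2(W)$.

The resulting maps of $a$ converge in $C^1$ to a map that vanishes at $0$ and has the invertible derivative $a\mapsto-\tau_a$ there. So they have zeros $a_\nu\to0$. Thus $(\mathrm{id}+a_\nu)^{-1}S_\nu$ is locally the graph of $\varphi_0+u_\nu$, with $u_\nu\perp T$.

By Lemma 5.1, we may pass to a subsequence on which one of two things happens. Either all $u_\nu=0$, in which case $S_\nu=(\mathrm{id}+a_\nu)\Gamma$ and we put $t_\nu=0$. Or

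$$u_\nu/t_\nu\to u\ \text{ in }C^\infty(W_2),\qquad 0\ne u\perp T,\qquad\mathcal L(u)>0. \tag{5.1}$$

Put $\delta_\nu=|a_\nu|+t_\nu$ and $v_\nu=\varphi_\nu-\varphi_0$. Taylor expansion in $a_\nu$ gives $v_\nu=\tau_{a_\nu}+u_\nu+O(\delta_\nu^2)$ in $C^1(W_1)$. Since $u_\nu\perp T$, for some $C$ and all large $\nu$ we get

$$\|v_\nu\|_{C^1(W_1)}\le C\delta_\nu,\qquad\langle v_\nu^2\rangle\ge\delta_\nu^2/C,\qquad\mathcal L(v_\nu)\ge-C\delta_\nu^2. \tag{5.2}$$

**Variation of the distance.** Let $P=(w_P,z_P)$ be close to the part of $\Gamma$ over $W$. Let $\phi_s$ be a smooth family of functions close to $\varphi_0$ in $C^2(W_1)$. The squared distance from $P$ to the graph of $\phi_s$ is

$$f(s)=\min_w\Psi(w,s),\qquad\Psi=|w-w_P|^2+(\phi_s(w)-z_P)^2.$$

The minimum point $w$ is unique, interior, and nondegenerate. Writing $\rho=\phi_s(w)-z_P$, we have

$$f'(s)=2\rho\,\partial_s\phi_s(w). \tag{5.3}$$

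For $\phi_s=\varphi_0+sv$, the identity $f''=\Psi_{ss}-\Psi_{sw}\Psi_{ww}^{-1}\Psi_{ws}$ yields

$$f''(s)=\frac{2v(w)^2}{1+|\nabla\phi_s(w)|^2}+O\big(|\rho|\,\|v\|_{C^1}^2\big). \tag{5.4}$$

For objects converging to $\Gamma$, the distance from $P$ to the object eventually equals the distance to its local graph, by Lemma 5.1.

**The distribution.** Let $w$ and $\eta$ be independent and uniform on $W$ and $[-1,1]$, respectively. Let $\mu_\sigma$ be the law of

$$P=(w,\varphi_0(w))+\rho\,(\nabla\varphi_0(w),-1),\qquad\rho=\sigma(\psi(w)+\eta).$$

For small $\sigma>0$ it has a bounded density with compact support. We claim that, for small $\sigma$, the object $\Gamma$ is the unique minimizer of $\mathcal F_{\mu_\sigma}$ on $\mathbb M^*$.

Otherwise there are $\sigma_\nu\to0$ and objects $S_\nu\ne\Gamma$ that fit $\mu_{\sigma_\nu}$ at least as well as $\Gamma$ does. Their objective values are $O(\sigma_\nu^2)$, so every limit of a subsequence contains the graph of $\varphi_0$ over $W$. By Lemma 2.2, $S_\nu\to\Gamma$.

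Pass to a subsequence as above, noting that $\delta_\nu>0$. Formulas (5.2)–(5.4) give

$$\mathcal F_{\mu_{\sigma_\nu}}(S_\nu)-\mathcal F_{\mu_{\sigma_\nu}}(\Gamma)=2\sigma_\nu\mathcal L(v_\nu)+\Big\langle\frac{v_\nu^2}{1+|\nabla\varphi_0|^2}\Big\rangle+o(\delta_\nu^2).$$

Here we used that the nearest points move by $o(1)$, which changes the value of $v_\nu$ by $o(\delta_\nu)$. By (5.2), the right side is positive for large $\nu$. This contradiction proves the claim.

**Nearby distributions.** Fix such a $\sigma$ and put $\mu=\mu_\sigma$. Suppose that probability measures $\mu_\nu$ on the support of $\mu$ converge weakly to $\mu$, and that each has a best copy $S_\nu\in\mathbb M_K$. By (2.4), $S_\nu$ also minimizes $\mathcal F_{\mu_\nu}$ on $\mathbb M^*$. Lemma 2.2 and the uniqueness just proved imply $S_\nu\to\Gamma$.

Since $S_\nu$ is bounded and $\Gamma$ is not, alternative (5.1) holds along a subsequence. Join $\Gamma_\nu=(\mathrm{id}+a_\nu)\Gamma$ to $S_\nu$ by the local hypersurfaces

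$$(\mathrm{id}+a_\nu)\operatorname{graph}(\varphi_0+su_\nu),\qquad0\le s\le1.$$

Their graph functions tend to $\varphi_0$ in $C^2(W_1)$. Their $s$-derivatives, divided by $t_\nu$, tend uniformly to $u$. Both limits are uniform in $s$. By (5.3),

$$\frac{\mathcal F_{\mu_\nu}(S_\nu)-\mathcal F_{\mu_\nu}(\Gamma_\nu)}{t_\nu}\longrightarrow\int2\rho\,u(w)\,d\mu=2\sigma\mathcal L(u)>0.$$

This contradicts the minimality of $S_\nu$ on $\mathbb M^*$.

The empirical measures of a sample from $\mu$ converge weakly to $\mu$ almost surely. So almost surely only finitely many of them have a best copy. □

### The Parabolic Cylinder

*Proof of Theorem 1.2(b).* Take $\Gamma=\Pi_1$, with $w=(x,y)\in\mathbb R\times\mathbb R^{d-2}$ and $\varphi_0=x^2$. When $d=2$, the variable $y$ is absent. We have

$$T=\operatorname{span}\{1,\ x,\ x^2,\ x^3,\ y_j,\ xy_j\}.$$

Let $u$ be a limit deformation, obtained from objects $S_\nu=B_\nu^{-1}(H)$. Fix $(x_0,y_0)\in W$ and $b\in\mathbb R^{d-2}$. Consider the plane

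$$y=y_0+b(z-2x_0x+x_0^2),$$

with coordinates $(x,z)$. It cuts $\Gamma$ in a parabola. Near the point over $x_0$, it cuts $S_\nu$ in an arc $z=\zeta_\nu(x)$, where

$$\zeta_\nu(x)=x^2+t_\nu\,u\big(x,\ y_0+b(x-x_0)^2\big)+o(t_\nu)\quad\text{in }C^4.$$

This arc is curved, so $B_\nu$ is injective on the plane. The arc is therefore affinely equivalent to part of a plane section of $K$ or of $\Pi$. Neither has hyperbolic points, since $K$ is not mixed and the plane sections of $\Pi$ are ellipses and parabolas.

By (2.2), $\zeta_\nu''''(x_0)\ge0$. Dividing by $t_\nu$ and passing to the limit, we obtain on $W$

$$u_{xxxx}+12\,b\cdot\nabla_yu_{xx}+12\,\nabla_y^2u(b,b)\ge0\qquad\text{for all }b. \tag{5.5}$$

In particular, $u_{xxxx}\ge0$ and $\nabla_y^2u$ is positive semidefinite.

Choose a nonzero smooth function $\chi\ge0$ supported in the interior of $W$, and put

$$\mathcal L(u)=\big\langle\chi\,(u_{xxxx}+\Delta_yu)\big\rangle.$$

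Integration by parts gives it the form required in Proposition 5.2. It vanishes on $T$ and is nonnegative on limit deformations.

If $\mathcal L(u)=0$ for a limit deformation $u$, then $u_{xxxx}=0$ and $\nabla_y^2u=0$ on an open set. There (5.5) also forces $\nabla_yu_{xx}=0$. These three equations and analyticity give $u\in T$. So Proposition 5.2 applies. □

## 6. Some Particular Templates

### Ovals Close to a Circle

Let $\varrho(t)$ be the radius of curvature of an oval as a function of the tangent angle. Substituting $\zeta'=\tan t$ and $dx/dt=\varrho\cos t$ shows that (2.2) has the sign of

$$9\varrho^2+4(\varrho')^2-3\varrho\varrho''.$$

For the support function $1+\beta\cos3t$, with $0\le\beta<1/8$, we have $\varrho=1-8\beta\cos3t$ up to a shift of the angle. The expression becomes

$$9(1-40\beta\cos3t+256\beta^2),$$

and its minimum is $9(1-8\beta)(1-32\beta)$. So the oval is mixed exactly when $\beta>1/32$. This gives the threshold announced in the introduction, including the borderline case.

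### Generic Algebraic Templates

Let $d\ge3$, and let a template $K$ be a component of $\{f=0\}$, where $f$ is a polynomial of degree at most $k$. Suppose that $K$ is not projection-free. A nonzero vector $v$ in the kernel of the projection is then tangent to $K$ along its section by the image of the projection. So $\partial_vf$ vanishes on a plane section $\Sigma\cap K$, with $v$ not parallel to $\Sigma$.

For fixed $\Sigma$, $v$, and $f|_\Sigma\neq0$, the restriction $\partial_vf|_\Sigma$ is an arbitrary polynomial of degree at most $k-1$. Its vanishing on a component curve of $\{f|_\Sigma=0\}$ imposes at least $k$ linear conditions. The plane and the direction of $v$ depend on only $4d-7$ parameters. Hence, for $k>4d-7$, the templates defined by almost every $f$ are projection-free.

### A Template with a Mirror Symmetry

**Proposition 6.1.** *Let $f=x_1^4+x_2^4+x_1^2+x_2^2-M$. For large $M$, the template $K=\{f+x_3^2=0\}\subset\mathbb R^3$ is mixed, and yet $\mathbb M_K$ is persistently deficient.*

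*Proof.* The Hessian of $f+x_3^2$ is positive definite, so $K$ is a template. After scaling, its section by $x_3=0$ tends smoothly to $x_1^4+x_2^4=1$ as $M\to\infty$. Near $(0,-1)$ this curve is the graph of $\zeta=-1+x^4/4+O(x^8)$, for which (2.2) equals $-126x^2+O(x^6)$. So $K$ is mixed for large $M$.

We apply Proposition 5.2 to the cylinder $\Gamma=\{f=0\}\subset\mathbb R^3$. The complex projective plane curve defined by $f$ is nonsingular, so $f$ is irreducible. Since $f$ changes sign, it divides every polynomial that vanishes on $\Gamma$. In particular, $\Gamma$ lies in no quadric.

Let $S_\nu\to\Gamma$ produce a limit deformation $u$. By Lemma 2.2, we may assume that $S_\nu=B_\nu^{-1}(K)$ with $B_\nu\to(b_1,b_2,b_3)$, where

$$f(b_1,b_2)+b_3^2=\kappa f(x_1,x_2),\qquad\kappa>0.$$

Compare the terms of degree four, in particular $x_3^4$ and $x_1^2x_2^2$. They show that the linear parts of $b_1,b_2$ are $\kappa^{1/4}x_1,\kappa^{1/4}x_2$, up to signs and order. The cubic terms show that $b_1,b_2$ have no constant terms. The remaining terms give $\kappa=1$ and $b_3=0$.

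After composing with a symmetry of $K$, we therefore have $B_\nu=((x_1,x_2)+a_\nu,\ \ell_\nu)$ with affine $a_\nu,\ell_\nu\to0$. Put $s_\nu=|a_\nu|+|\ell_\nu|^2$, which is positive for large $\nu$. Along a subsequence, $S_\nu$ has the equation

$$f+s_\nu\big(\nabla f\cdot a+\ell^2+o(1)\big)=0,\qquad|a|+|\ell|^2=1.$$

Take $x_2$ as the graph coordinate on a patch where $f_{x_2}\ne0$. Then $(\varphi_\nu-\varphi_0)/s_\nu\to u_{a,\ell^2}$, where for a polynomial $q$ of degree at most two we write

$$u_{a,q}=-\frac{\nabla f\cdot a+q}{f_{x_2}}\bigg|_\Gamma.$$

If $u_{a,q}=0$, then $\nabla f\cdot a+q=\kappa'f$ for a constant $\kappa'$. Comparing the terms of degrees four and three gives

$$a=\tfrac14\kappa'(x_1,x_2),\qquad q=\kappa'\big(\tfrac12(x_1^2+x_2^2)-M\big). \tag{6.1}$$

This $q$ is a square only when $\kappa'=0$. Thus $u_{a,\ell^2}\ne0$, and $u$ is a positive multiple of it.

Let $Y$ be a centered Gaussian vector in $\mathbb R^3$ with covariance $MI$, and put $\mathcal L(u_{a,q})=\mathsf E\,q(Y)$. By (6.1), this is a well-defined linear functional on a finite-dimensional space of analytic functions. So it has the form $\langle\psi\,\cdot\,\rangle$ with smooth $\psi$. It vanishes on $T=\{u_{a,0}\}$, and it is positive on $u_{a,\ell^2}$ whenever $\ell\ne0$. Proposition 5.2 completes the proof. □

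## Appendix

*Proof of Lemma 5.1.* Since $\Gamma$ lies in no hyperplane, Lemma 2.2 shows that every subsequence of $S_\nu$ has a further subsequence converging analytically. The implicit function theorem then gives an analytic function $\varphi(\theta,w)$ near $\{\theta_\infty\}\times W_2$ whose graph is the zero set of $G(\theta,\cdot)$ in $W_2\times J$. This proves the first assertion.

For the second assertion, we work along such a subsequence. The function $V(\theta,w)=\varphi(\theta,w)-\varphi_0(w)$ extends to a bounded holomorphic function on $\Delta\times\Omega$. Here $\Delta$ is a polydisk about $\theta_\infty$ in local coordinates, and $\Omega$ is a connected complex neighborhood of $W_2$. For $m$ in the Banach space $\ell^1(\Omega)$, define the holomorphic function

$$b_m(\theta)=\sum_{w\in\Omega}m(w)V(\theta,w).$$

The ring of holomorphic germs at $\theta_\infty$ is Noetherian. So the ideal generated by all the $b_m$ is generated by finitely many of them, say $b_{m_1},\dots,b_{m_s}$. Put $t_\nu=\max_j|b_{m_j}(\theta_\nu)|$.

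The sets

$$E_k=\{m:\ |b_m(\theta_\nu)|\le k\,t_\nu\ \text{ for all }\nu\ge k\}$$

are closed, convex, and symmetric, and they cover $\ell^1(\Omega)$. By Baire's theorem, one of them contains a ball about zero. Applying this to point masses gives

$$\sup_\Omega|V(\theta_\nu,\cdot)|\le Ct_\nu\qquad\text{for all large }\nu.$$

Since $S_\nu\ne\Gamma$, we have $\varphi_\nu\ne\varphi_0$, and hence $t_\nu>0$.

By Montel's theorem, a subsequence of $V(\theta_\nu,\cdot)/t_\nu$ converges locally uniformly on $\Omega$ to a holomorphic function $u$. In particular, it converges in $C^\infty(W_2)$. Dominated convergence gives

$$\max_j\Big|\sum_{w\in\Omega}m_j(w)u(w)\Big|=1.$$

So $u$ is not identically zero on $\Omega$, and therefore not on $W_2$. □
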